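# The Optimal Traffic of a Filtered Parameter Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter servers reduce network traffic with user-defined filters. We determine how far any filter can reduce it for non-convex $\ell_1$-regularized learning. Consider $m$ workers with $L$-smooth losses on $p\ge m$ features and initial optimality gap $\Delta$. Over a wide range of parameters, satisfying the KKT condition of every feature to tolerance $\epsilon$ takes
$$\tilde\Theta\big(mp+\sqrt{mp}\;L\Delta/\epsilon^2\big)$$
bits. The upper bound is attained by stacking a significantly modified filter and a random skip filter. The lower bound holds for all randomized protocols, even when every worker knows its loss completely and has unlimited computing power. We also show that the $\ell_1$ penalty makes the worst case harder: without it, and for a fixed number of workers, $\sqrt p$ can be replaced by $p^{1/3}$.

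## 1 Introduction

Li, Andersen, Smola and Yu [17] equipped the parameter server with filters that decide which (key,value) pairs are transmitted. They measured large savings on sparse logistic regression and studied convergence for non-convex losses. Their analysis does not bound the number of pairs that pass the filters. This leaves two questions:

- How much traffic does a filtered run need before every feature passes the optimality test on which their KKT filter is based?
- Could another filter, or an entirely different protocol, need much less?

The difficulty lies in the inactive features. A zero weight should stay zero only while its aggregated gradient is small. This gradient drifts as other weights move, and no single worker can observe it.

**Motivating Application.** We study
$$\underset{w\in\mathbb R^p}{\text{minimize}}\ F(w):=f(w)+\lambda\|w\|_1,\qquad f:=\frac1m\sum_{r=1}^m f_r, \tag{1}$$
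where worker $r$ holds the smooth, possibly non-convex loss $f_r$. Call $w$ **$\epsilon$-stationary** if, for every feature $k$,
$$|\partial_kf(w)|\le\lambda+\epsilon\ \text{ when } w_k=0,\qquad |\partial_kf(w)+\lambda\operatorname{sign}w_k|\le\epsilon\ \text{ when } w_k\neq0. \tag{2}$$
Write $T:=L\Delta/\epsilon^2$. The unfiltered proximal gradient method reaches such a point with $O(mpT)$ pairs. We prove three results.

- Two stacked filters reduce this to $\tilde O(mp+\sqrt{mp}\,T)$ pairs for $m\le p$. Delays up to $\sqrt{p/m}$ do not change the bound.
- No protocol improves on it by more than logarithmic factors when $\lambda\ge15\epsilon$ and $13\le T\le\sqrt m\,p^{3/2}$.
- When $\lambda=0$, $\tilde O(mp+mp^{1/3}T)$ bits suffice.

**Outline:** Section 2 reviews earlier work and fixes the model. Section 3 describes the filters, and Section 4 the algorithm. Section 5 gives the lower bound and the unregularized case. Proofs are in Appendices A to C.

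## 2 Background

**Related Work.** For non-convex losses without a regularizer, MARINA [10] pushes $O(mp+\sqrt m\,pT)$ values. It controls the Euclidean norm of the gradient, which is a stronger requirement than (2). Our leading term is smaller by a factor $\sqrt p$, up to logarithms, and includes pulls. For convex problems, sparsity has been exploited through support identification [11] and sparsified mirror descent [1].

Matching lower bounds for compressed optimization typically restrict the algorithm to be zero-respecting or linear-spanning, and the compressor to a given class [13, 12, 20]. Tyurin [20] names the removal of such restrictions as a direction for future work. They matter here because a user-defined filter is an arbitrary program. Unrestricted lower bounds are known for convex problems [19, 16, 9] and for discrete local search [3]. We know of no earlier bound for (1) that is tight in $m$, $p$ and $\epsilon$ together.

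Several of our tools are borrowed. Subsampling counter increments to save a factor $\sqrt m$ is the idea of Huang, Yi and Zhang [14]. Our hard inputs are copies of Shamir's hide-and-seek problem [18], which was used for sparse learning in [1]. We analyze them by information complexity, following [4, 5, 15]. Encoding a computation in KKT conditions also appears in [7]. The main new step is an objective that reuses the same inactive features for many independent searches, with a smoothness constant that does not grow with the number of searches.

**The Communication Model.** Worker $r$ knows $f_r$, and the server knows only the problem parameters. A protocol exchanges bits in any number of rounds and may use shared randomness. The transcript and this randomness determine who speaks next. The server must output an $\epsilon$-stationary point with probability at least $2/3$. The cost is the worst-case total number of bits. Our upper bounds charge every recipient of a message separately. Our lower bound holds even if every message is visible to everyone.

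We assume $m\ge2$ and $p\ge4$. Unmarked norms are Euclidean. The notation $\tilde O$ hides powers of the logarithms of $m$, $p$, $T$ and $\max_r\|\nabla f_r(0)\|_\infty/\epsilon$.

## 3 Two Stacked Filters

Let $\sigma:=\epsilon/5$. Worker $r$ keeps a value $\hat g_{r,k}\in\sigma\mathbb Z$ for each key $k$, and the server keeps an estimate $\bar g_k$ of $\frac1m\sum_r\hat g_{r,k}$. Initially $\hat g_{r,k}$ is the grid point nearest to $\partial_kf_r(0)$, and one dense push makes $\bar g$ exact.

**Significantly modified filter:** When the worker computes a new gradient entry $g$ for key $k$, it moves $\hat g_{r,k}$ towards $g$ in steps of $\sigma$ until $|g-\hat g_{r,k}|<\sigma$. Each step generates a *tick*, consisting of the key and a sign.

**Random skip filter:** Each tick is pushed independently with probability $q$. On receiving it, the server changes $\bar g_k$ by $\pm\sigma/(mq)$.

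Skipping errors accumulate, so keys are occasionally synchronized. After collecting the pushes of an iteration, the server *polls* every key for which at least $m$ ticks have arrived since its last synchronization. A poll fetches that iteration's values $\hat g_{1,k},\dots,\hat g_{m,k}$ and makes $\bar g_k$ exact. Its $O(m)$ cost is charged to the ticks that triggered it.

## 4 Delayed Block Descent with Filters

**Algorithm.** Algorithm 1 keeps the blocks and the bounded delay $\tau$ of [17]. It replaces the proximal step by a step of fixed length, taken only on coordinates that fail an estimated KKT test.

> **Algorithm 1** Filtered descent for (1), with $w^{(0)}=0$ and $\eta:=\sigma/(L(2\tau+1))$
>
> **Scheduler:** Visit $b$ blocks, which partition the keys, in cyclic order. Stop after $\tau+b$ consecutive iterations in which the model does not change.
>
> **Worker $r$ at iteration $t$:** Compute the current block of $\nabla f_r(w^{(t_r)})$, where $t-\tau\le t_r\le t$ and $t_r$ is nondecreasing in $t$. Push it through both filters. Pull only weights that have changed.
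>
> **Server at iteration $t$:** Process the ticks and polls. For each key $k$ of the block, add $u\eta$ to $w_k$ if some $u\in\{\pm1\}$ satisfies
> $$u\bar g_k+\lambda\,\frac{|w_k+u\eta|-|w_k|}{\eta}<-3\sigma. \tag{3}$$

By convexity of the absolute value, at most one sign satisfies (3).

**Traffic Analysis.** We need no convexity and no similarity between the workers' data.

**Assumption 1 (Smoothness and Initial Gap)** *Every $\nabla f_r$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Theorem 2** *Suppose Assumption 1 holds. Let $N:=mp+50m\sqrt p\,T$ and $q:=\min\{1,\sqrt{C\ln N/m}\}$ for a large absolute constant $C$. With probability at least $0.9$, Algorithm 1 stops at an $\epsilon$-stationary point after pushing and pulling*
$$O\Big(mp+\big(\sqrt{mp\ln N}+m(\tau+1)\big)\,T\Big)$$
*pairs in total. In particular, for $m\le p$ there is a protocol of cost $\tilde O(mp+\sqrt{mp}\,T)$ bits.*

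Appendix A contains the proof. Every move descends at a slope of order $\epsilon$, so the entire trajectory has length $O(\Delta/\epsilon)$. Changing all $p$ entries of a worker's gradient by $\epsilon$ requires travelling a distance $\sqrt p\,\epsilon/L$. An average key therefore generates only $O(1+T/\sqrt p)$ ticks per worker. Averaging over workers allows all but about a $1/\sqrt m$ fraction of them to be skipped.

## 5 Limits of Filtering

**Lower Bound.** Arbitrary encodings and local computation cannot improve on these filters by more than logarithmic factors.

**Theorem 3** *Let $\lambda\ge15\epsilon$ and $T\ge13$. Every protocol that finds an $\epsilon$-stationary point for all instances satisfying Assumption 1 has cost*
$$\Omega\left(\frac{\min\{mp+\sqrt{mp}\,T,\ mp^2\}}{\ln^5p}\right).$$

The proof, in Appendix B, gives the workers $K$ independent search problems, each costing about $mp$ bits. A constant fraction of the features serve as *probes*, and a few others form $K$ short *registers*. The first empty register determines which search problem appears in the gradient of the probes. Exactly one probe then violates (2), and activating it writes its index into the register. Once the register is full, the next problem appears. Each such change consumes about $\sqrt{mp}$ of the budget $T$, which allows $K\approx T/\sqrt{mp}$.

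A protocol need not follow this descent path. We therefore show that *every* $\epsilon$-stationary point contains all $K$ answers. These points have only $O(K\log p)$ nonzero weights, so the cost arises even though the solutions are sparse.

**The Role of the Regularizer.** The $\ell_1$ penalty lets inactive features carry large gradients that offer no descent and conceal the one feature that does. Without the penalty, a large gradient can always be turned into progress.

**Proposition 4** *Under Assumption 1 with $\lambda=0$, there is a protocol of cost $\tilde O(mp+mp^{1/3}T)$.*

Appendix C gives the protocol. For example, take $m$ fixed and $T=p$. The unregularized problem costs $\tilde O(p^{4/3})$ bits, whereas the regularized problem requires $\tilde\Omega(p^{3/2})$.

## 6 Conclusion

For non-convex $\ell_1$-regularized learning with a per-feature stopping test, two of the filters proposed in [17] achieve the optimal traffic up to logarithms, provided that skipping is applied to changes and keys are occasionally polled. The results are worst-case statements about communication. Workers still compute the gradients of inactive features, and the hard losses are synthetic. The logarithmic factors and the optimal cost for $\lambda<15\epsilon$ remain open.

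## A Proof of the Traffic Bound

Write $d_t:=w^{(t+1)}-w^{(t)}$, with $d_t:=0$ for $t<0$. Call an iteration *accurate* if $|\bar g_k-\frac1m\sum_r\hat g_{r,k}|\le\sigma$ for all keys of its block when (3) is tested. For these keys we then have
$$\Big|\bar g_k-\frac1m\sum_r\partial_kf_r(w^{(t_r)})\Big|\le2\sigma. \tag{4}$$
We first bound the length of the trajectory.

**Lemma 5** *If all iterations before $t$ are accurate, then $\sum_{i<t}\|d_i\|_1\le2\Delta/\sigma$, and at most $N$ ticks are generated up to and including iteration $t$.*

**Proof.** Smoothness, (3) and (4) give, for $i<t$,
$$F(w^{(i+1)})-F(w^{(i)})\le-\sigma\|d_i\|_1+\frac L2\|d_i\|^2+L\|d_i\|\sum_{a=1}^\tau\|d_{i-a}\|.$$
Sum over $i$, using $2xy\le x^2+y^2$ and $\|d_i\|^2=\eta\|d_i\|_1$. This yields
$$\Delta\ge\big(\sigma-L(\tau+\tfrac12)\eta\big)\sum_{i<t}\|d_i\|_1=\frac\sigma2\sum_{i<t}\|d_i\|_1.$$

The distance between $\hat g_{r,k}$ and the last computed gradient entry starts below $\sigma$. A tick lowers it by $\sigma$, and a new evaluation raises it by at most the change in that entry. Each worker reads the models in order, so its number of ticks is at most
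$$p+\frac1\sigma\sum_{i<t}\|\nabla f_r(w^{(i+1)})-\nabla f_r(w^{(i)})\|_1\le p+\frac{\sqrt p\,L}{\sigma}\cdot\frac{2\Delta}{\sigma}=\frac Nm.\qquad\blacksquare$$

Next we control the skipping error. Freedman's inequality [8] states that a martingale started at zero, with increments bounded by $a$ and total conditional variance at most $V$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2ax/3))$.

**Lemma 6** *With probability at least $0.95$, all iterations are accurate.*

**Proof.** For $q=1$ there is no error, so let $mq^2=C\ln N\le m$. An *epoch* consists of the ticks of one key between two synchronizations. Condition on the history before the first tick of an epoch. The skip decisions for its successive ticks are independent, and each sign is fixed before the corresponding decision.

Put $n_0:=\lceil2m/q\rceil\le3m/q$. By the Chernoff bound, the epoch has $n_0$ ticks of which fewer than $m$ are pushed with probability at most $e^{-m/4}$. Outside this event, any unpolled estimate used in (3) reflects at most $n_0$ ticks.

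Over the first $n_0$ ticks, the error is a martingale with increments at most $\sigma/(mq)$ and total conditional variance at most $n_0\sigma^2/(m^2q)\le3\sigma^2/(mq^2)$. It exceeds $\sigma$ with probability at most $2e^{-3mq^2/20}$.

Order the epochs by their first ticks. By Lemma 5, the first inaccurate iteration must be caused by one of the first $N$ epochs. A union bound finishes the proof. ■

**Proof of Theorem 2.** Suppose all iterations are accurate. Lemma 5 allows at most $2\Delta/(\sigma\eta)=50(2\tau+1)T$ coordinate moves, so the algorithm stops. Each move is pulled by $m$ workers.

The last $b$ iterations test every key at the final model. Since $w\in\eta\mathbb Z^p$, the quotient in (3) is the directional derivative of $|w_k|$. By (4), all directional derivatives of $F$ along signed coordinate vectors are at least $-5\sigma=-\epsilon$. This is (2).

The expected number of pushes among the first $N$ ticks is at most $qN$. By Markov's inequality it is at most $20qN$ with probability at least $0.95$. Polls add a constant factor, and the initial push adds $mp$. This proves the bound on pairs.

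For the bound on bits, take $\tau=0$ and $b=1$. There are at most $50T+1$ iterations, each needing $O(m)$ control bits. Every transmitted value is a sign or an integer multiple of $\sigma$, and Lemma 5 bounds that integer by $\max_r\|\nabla f_r(0)\|_\infty/\sigma+50T+1$. Each pair therefore takes $\tilde O(1)$ bits. Aborting when the budget is exceeded makes the cost bound hold in the worst case. ■

## B Proof of the Lower Bound

### B.1 A Search Problem

In the *hidden index problem*, worker $r$ holds an array $s^r\in[-B,B]^{K\times n}$. The average $s:=\frac1m\sum_rs^r$ is promised to have, in each row $t$, an index $j_t$ with
$$s_{t,j_t}\in[-7,-5],\qquad s_{t,j}\in[9,26]\quad\text{for } j\ne j_t. \tag{5}$$
The server must output $j_1,\dots,j_K$.

**Lemma 7** *Let $2\le n\le p$ and $1\le K\le p$. For some $B=O(\sqrt{m\ln p})$, solving this problem with probability $2/3$ requires $\Omega(Knm/\ln p)$ bits.*

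**Proof.** Take a protocol of cost $Q$, cut off after $Q$ bits on all inputs. For each set $A$ of *planted* cells we define a random input below, and write $\Pi_A$ for the law of the transcript. Let $J$ contain one uniformly random cell from each row. The input for $J$ will satisfy (5) with probability at least $0.99$. We can therefore fix the protocol's coins so that it outputs $J$ with probability at least $0.66$. We claim that, for every $J$,
$$\sum_{c\notin J}\mathrm{TV}(\Pi_J,\Pi_{J\cup\{c\}})^2=O\Big(\frac{Q\ln p}{m}\Big), \tag{6}$$
where TV is total variation distance. Put $\mu:=\sqrt{C_0\ln p/m}$ for a large constant $C_0$.

*Case $\mu\le1/2$.* Draw independent signs $x_{r,c}$, with mean $\mu$ in planted cells and mean zero elsewhere. Set $s^r_c:=10-16x_{r,c}/\mu$. By Hoeffding's inequality, (5) fails with probability at most $2p^2e^{-m\mu^2/512}\le0.01$.

The inputs that produce a given transcript form a product set, so the workers remain independent given the transcript. Under $J$, let $e_{r,c}$ be the conditional mean of $x_{r,c}$ given the transcript. For $c\notin J$, the likelihood ratio of $\Pi_{J\cup\{c\}}$ to $\Pi_J$ is then $\prod_r(1+\mu e_{r,c})$. Since $\mathbf Ee_{r,c}=0$ and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,
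$$\mathrm{KL}(\Pi_J\,\|\,\Pi_{J\cup\{c\}})\le\mu^2\sum_r\mathbf Ee_{r,c}^2\le2\mu^2\sum_rI(x_{r,c};\text{transcript}).$$
The last step is Pinsker's inequality. The signs are independent, so these mutual informations sum over $(r,c)$ to at most $Q$. A second use of Pinsker's inequality gives (6).

*Case $\mu>1/2$.* Here $m=O(\ln p)$. Draw independent uniform switches $D_c\in\{1,2\}$. In a planted cell, set $x_{1,c}=x_{2,c}=1$. In any other cell, give worker $D_c$ a uniform bit. All remaining $x_{r,c}$ are zero. Then $s^r_c:=26-16m\,x_{r,c}$ satisfies (5), with $B=O(m)=O(\sqrt{m\ln p})$. In this case all transcript laws are conditional on $D$, and (6) is averaged over $D$.

Fix $c\notin J$, and let $\Pi^{uv}$ be the transcript law when $(x_{1,c},x_{2,c})=(u,v)$. The other cells act as private coins. Let $h$ denote Hellinger distance, so that $\mathrm{TV}\le\sqrt2\,h$. We use two facts from [4]:

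- For a two-party protocol with private coins, $h(\Pi^{00},\Pi^{11})=h(\Pi^{10},\Pi^{01})$.
- If a uniform bit selects one of two laws, its mutual information with the sample is at least the squared Hellinger distance between them.

Now $\Pi_{J\cup\{c\}}=\Pi^{11}$, while $\Pi_J$ is a mixture of $\Pi^{00}$ with $\Pi^{10}$ or $\Pi^{01}$. By the first fact and the triangle inequality, the term for $c$ in (6) is $O(h^2(\Pi^{00},\Pi^{10})+h^2(\Pi^{00},\Pi^{01}))$. By the second, its average over $D$ is $O(I(x_{1,c},x_{2,c};\text{transcript}\mid D))$. The cells are independent given $D$, so the sum is $O(Q)$. This proves (6).

*Conclusion.* Choose $c\notin J$ uniformly. Let $c'$ be the cell of $J$ in the same row, and obtain $J'$ from $J$ by replacing $c'$ with $c$. The pairs $(J,c)$ and $(J',c')$ have the same law, and $J\cup\{c\}=J'\cup\{c'\}$. Correctness gives $\mathbf E\,\mathrm{TV}(\Pi_J,\Pi_{J'})\ge2(0.66)-1$. The triangle inequality and (6) give
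$$\mathbf E\,\mathrm{TV}(\Pi_J,\Pi_{J'})\le2\,\mathbf E\,\mathrm{TV}(\Pi_J,\Pi_{J\cup\{c\}})=O\left(\sqrt{\frac{Q\ln p}{mK(n-1)}}\right).\qquad\blacksquare$$

### B.2 The Objective

For now let $\epsilon=1$ and $\lambda\ge15$. Let $n=2^\ell$, and identify an index $j$ with its bits $j(1),\dots,j(\ell)$. The model consists of probes $z\in\mathbb R^n$ and registers $y_1,\dots,y_K$. Each register has coordinates indexed by $(a,v)\in\{1,\dots,\ell\}\times\{0,1\}$. Any remaining features are unused.

Let $S(x):=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then
$$S(1-S)\le S'\le\tfrac32,\qquad S'\ge\tfrac43\ \text{ on }[\tfrac13,\tfrac23].$$
With $H:=18\ell$, define for a register $y$
$$\phi_j(y):=\prod_{a=1}^\ell S\big(H(y_{a,j(a)}-y_{a,1-j(a)})\big),\qquad \psi_j(y):=\frac1\ell\sum_{a=1}^\ell S\Big(\frac{1+Hy_{a,j(a)}}3\Big).$$
At any $y$, at most one $\phi_j$ is positive, and all the others have zero gradient. Thus $\phi:=\sum_j\phi_j$ lies in $[0,1]$. Further define
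$$\theta_t:=\frac\pi2S\big(3\phi(y_t)-1\big),\qquad \alpha_t:=\cos^2\theta_t\prod_{i<t}\sin^2\theta_i,\qquad \zeta:=\frac z{\sqrt{1+\|z\|^2}}.$$
The $\alpha_t$ are nonnegative and sum to at most one. For an array $s$, put
$$G_s(w):=80\sum_{t,j}s_{t,j}\,\phi_j(y_t)+\sum_t\alpha_t\sum_j\zeta_j\big(s_{t,j}-\psi_j(y_t)\big). \tag{7}$$
Worker $r$ receives the loss
$$f_r(w):=G_{s^r}(w)+(2-\lambda)\sum_kw_k. \tag{8}$$

Since (7) is affine in the array, the workers' functions average to $G:=G_s$. Hence
$$F(w)=G(w)+\sum_k\big(2w_k^++(2\lambda-2)w_k^-\big),$$
where $w_k^\pm\ge0$ are the positive and negative parts. Every $1$-stationary point therefore satisfies
$$\partial_kG\ge-3\ \text{ always},\qquad \partial_kG\le-1\ \text{ if }w_k>0,\qquad \partial_kG\ge27\ \text{ if }w_k<0. \tag{9}$$

Write $c_{t,j}:=s_{t,j}-\psi_j(y_t)$ and $\beta_j:=\sum_t\alpha_tc_{t,j}$, so that the second term of $G$ is $\langle\beta,\zeta\rangle$. By (5), $c_{t,j_t}\in[-8,-5]$ and all other $c_{t,j}$ lie in $[8,26]$. Thus $\beta_j\in[-8,26]$. Moreover, $\beta_j<0$ requires the rows with $j_t=j$ to carry more than half of $\sum_t\alpha_t$. So **at most one $\beta_j$ is negative**.

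**Lemma 8** *For $B\ge1$, each $\nabla f_r$ is $O(\ell^3B\sqrt n)$-Lipschitz. Under (5), $F(0)-\inf F\le568K$.*

**Proof.** Differentiate along a line with unit direction, whose component in register $t$ is $v_t$. All functions involved are continuously differentiable and piecewise smooth along the line. It suffices to bound the second derivative of $G_{s^r}$ almost everywhere.

A register has $2\ell$ coordinates and $H=O(\ell)$. Each of $\phi_j(y_t)$, $\psi_j(y_t)$ and $\theta_t$ therefore has first derivative $O(\ell^{3/2}\|v_t\|)$ and second derivative $O(\ell^3\|v_t\|^2)$. The sets $\{\phi_j>0\}$ are disjoint, so the first term of (7) has second derivative $O(B\ell^3)$.

To bound the derivatives of $\alpha$ independently of $K$, consider the unit vector $\omega:=\bigotimes_t(\cos\theta_t,\sin\theta_t)$. There are coordinate projections $P_t$ with disjoint supports such that $\alpha_t=\|P_t\omega\|^2$. Rotating different subsets of the factors by a right angle gives orthonormal vectors, so
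$$\|\omega'\|=\|\theta'\|=O(\ell^{3/2}),\qquad \|\omega''\|\le\|\theta''\|+3\|\theta'\|^2=O(\ell^3).$$
By Cauchy–Schwarz,
$$\sum_t|\alpha_t'|\le2\|\omega'\|=O(\ell^{3/2}),\qquad\sum_t|\alpha_t''|\le2\|\omega'\|^2+2\|\omega''\|=O(\ell^3).$$
The vectors $\zeta,\zeta',\zeta''$ have norm $O(1)$. The vector $(s^r_{t,j}-\psi_j(y_t))_j$ and its first two derivatives have norms $O(B\sqrt n)$, $O(\ell^{3/2}\sqrt n)$ and $O(\ell^3\sqrt n)$. The product rule gives the smoothness bound.

For the gap, $F(0)=0$ and the first term of $G$ is at least $-560K$. A negative probe contributes at least $-26|z_j|$ to $\langle\beta,\zeta\rangle$, which its penalty of at least $28|z_j|$ outweighs. The positive probes contribute at least $-8$ in total, because at most one $\beta_j$ is negative. ■

The next lemma rules out all unintended stationary points, including saddle points.

**Lemma 9** *Under (5), every $1$-stationary point has $\phi_{j_t}(y_t)\ge2/3$ for all $t$.*

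**Proof.** *Step 1: the probes are nonnegative and at most one is nonzero.* We have
$$\partial_{z_j}G=\frac{\beta_j-\zeta_j\langle\beta,\zeta\rangle}{\sqrt{1+\|z\|^2}}. \tag{10}$$
Let $U:=\{j:z_j\ne0,\ \beta_jz_j\ge0\}$. Since $\langle\beta,\zeta\rangle\le\sum_{j\in U}\beta_j\zeta_j$,
$$\sum_{j\in U}z_j\,\partial_{z_j}G\ge\Big(1-\sum_{j\in U}\zeta_j^2\Big)\sum_{j\in U}\beta_j\zeta_j\ge0.$$
By (9), every term on the left is negative. So $U$ is empty and $\langle\beta,\zeta\rangle\le0$. If $z_j<0$, then (10) is at most $26$, contradicting (9). Hence $z\ge0$, and $z_j>0$ implies $\beta_j<0$. This holds for at most one $j$.

*Step 2: the registers are nonnegative.* The partial derivative with respect to a coordinate of $y_t$ has the form
$$\partial G=\sum_j(80s_{t,j}+\rho_t)\,\partial\phi_j(y_t)-\alpha_t\sum_j\zeta_j\,\partial\psi_j(y_t), \tag{11}$$
where $\rho_t$ accounts for the dependence of $\alpha$ on $\phi(y_t)$. By Step 1, $|\langle c_i,\zeta\rangle|\le26$ for every row $i$. With these numbers held fixed, $\sum_i\alpha_i\langle c_i,\zeta\rangle$ is affine in $\sin^2\theta_t$, with slope at most $52$ in absolute value. Thus $|\rho_t|\le52\cdot9\pi/4<370$, and $\rho_t=0$ unless $1/3<\phi(y_t)<2/3$. The subtracted term in (11) lies in $[0,9]$.

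Each $\phi_j$ depends on coordinates $(a,0)$ and $(a,1)$ only through their difference. The two corresponding derivatives of $G$ therefore sum to at most zero. If either coordinate were negative, (9) would make this sum at least $24$.

*Step 3: no register is partly filled.* Suppose $1/3<\phi_j(y_t)<2/3$. Some factor of $\phi_j$, say factor $a$, is below $1-1/(3\ell)$. The coordinate $(a,j(a))$ is positive by Step 2. The inequality $S'\ge S(1-S)$ shows that, in this coordinate,
$$\partial\phi_j\ge H\cdot\frac1{3\ell}\cdot\frac13=2.$$
Since $|s_{t,j}|\ge5$, (11) gives $|\partial G|\ge2(400-370)-9>3$, contradicting (9).

Every register is therefore *empty* ($\phi\le1/3$) or *full* ($\phi\ge2/3$). All $\rho_t$ vanish. Also, $\alpha_t=1$ for the first empty register, if there is one, and $\alpha_t=0$ for all others.

*Step 4: full registers are correct.* Suppose $\phi_j(y_t)\ge2/3$ with $j\ne j_t$. Then $\alpha_t=0$ and $s_{t,j}>0$. The positive coordinate $(1,j(1))$ has $\partial G\ge0$ by (11), contradicting (9).

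*Step 5: no register is empty.* Otherwise let $t$ be the first empty one, and put $j^*:=j_t$. Then $\beta=c_t$, so only probe $j^*$ can be nonzero. By (9) and (10),
$$-3\le c_{t,j^*}(1-\zeta_{j^*}^2)^{3/2}\le-5(1-\zeta_{j^*}^2)^{3/2},$$
which forces $\zeta_{j^*}\ge1/2$.

Suppose $\phi_j(y_t)>0$ for some $j\ne j^*$, and choose $a$ with $j(a)\ne j^*(a)$. The coordinate $(a,j(a))$ is positive and does not occur in $\psi_{j^*}$. It has $\partial G\ge0$, contradicting (9). So only $j^*$ contributes to (11).

Each coordinate $(a,1-j^*(a))$ now has $\partial G\ge0$, because $s_{t,j^*}<0$ and $\phi_{j^*}$ is nonincreasing in it. By (9) these coordinates are zero. Since $\phi_{j^*}(y_t)<1$, some coordinate $(a,j^*(a))$ lies in $[0,1/H)$. For that coordinate,
$$\partial G\le-\zeta_{j^*}\cdot\frac H{3\ell}\cdot\frac43\le-4,$$
again contradicting (9). ■

**Proof of Theorem 3.** Consider a normalized instance with tolerance $1$, penalty $\lambda/\epsilon$, smoothness $L_0$ and gap $\Delta_0$. Replace each $f_r(w)$ by $(\epsilon/\gamma)f_r(\gamma w)$, where $\gamma:=L/(\epsilon L_0)$. The result has tolerance $\epsilon$, penalty $\lambda$, smoothness $L$ and gap $\epsilon^2L_0\Delta_0/L$. It satisfies Assumption 1 whenever $L_0\Delta_0\le T$.

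Choose $n=2^\ell\in(p/4,p/2]$, take $B$ from Lemma 7, and set
$$K:=\min\left\{\Big\lfloor\frac T{C_1\ell^3\sqrt{mn\ln p}}\Big\rfloor,\ \Big\lfloor\frac p{4\ell}\Big\rfloor\right\}$$
for a large constant $C_1$. Suppose $K\ge1$. The construction uses $n+2\ell K\le p$ features, and Lemma 8 gives $L_0\Delta_0\le T$. Each worker can form its loss without communication. By Lemma 9, the server can read all hidden indices from any stationary point. Lemma 7 therefore gives a cost of
$$\Omega\Big(\frac{Knm}{\ln p}\Big)=\Omega\left(\frac{\min\{\sqrt{mp}\,T,\ mp^2\}}{\ln^5p}\right),$$
and also a cost of $\Omega(mp/\ln p)$.

If $K=0$, then $\sqrt{mp}\,T/\ln^5p=O(mp/\ln p)$, so it suffices to prove the bound $\Omega(mp/\ln p)$. Use a single row and no registers, and replace (7) by $G_s(z):=\langle s,z\rangle+\|z\|^2/2$. With the losses (8), we have $L_0=1$ and $\Delta_0\le25/2\le T$. By (9), the hidden probe is at least $2$ and every other probe is zero. Lemma 7 with one row completes the proof. ■

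## C The Unregularized Problem

We use two random linear sketches. Both have entries in $\{0,\pm1\}$ and seeds of polylogarithmic length. For a fixed $v\in\mathbb R^p$, each of the following holds with probability at least $1-\delta$:

- $O(\log(1/\delta))$ measurements estimate $\|v\|$ within a factor of two [2].
- If $\|v\|\le V$, then $O((1+V^2/x^2)\log(p/\delta))$ measurements recover every entry of $v$ to within $x$ [6].

By linearity, the server can sketch an average of the workers' vectors. We draw fresh seeds for every use.

**Proof of Proposition 4.** Workers round their gradient entries to multiples of $\epsilon/(100\sqrt p)$. The average $g(w)$ of the rounded gradients satisfies $\|g(w)-\nabla f(w)\|\le\epsilon/100$. Put $R:=p^{1/3}\epsilon$. The protocol runs in phases, each beginning with a dense push. At every iterate the server first estimates $\|g\|$.

*Dense steps.* If the estimate is at least $2R$, then $\|g\|\ge R$. The server collects $g$, sends it to all workers, sets $w\leftarrow w-g/L$, and starts a new phase. The loss falls by at least
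$$\frac{\|\nabla f\|^2-\|g-\nabla f\|^2}{2L}\ge\frac{R^2}{4L}.$$
There are thus at most $4T/p^{2/3}$ dense steps. Together with the first push, they transmit $O(mp+mp^{1/3}T)$ numbers.

*Coordinate steps.* Otherwise $\|g\|\le4R$. The server obtains, as described below, an estimate $\bar g$ with $\|\bar g-g\|_\infty\le\epsilon/8$. If $\|\bar g\|_\infty\le3\epsilon/4$, it stops at an $\epsilon$-stationary point. If not, it moves a coordinate with largest $|\bar g_k|$ by $\epsilon/(2L)$ against the sign of $\bar g_k$. The true derivative has that sign and magnitude at least $\epsilon/2$, so the loss falls by at least $\epsilon^2/(8L)$. There are at most $8T$ such steps.

*Maintaining the estimate.* Number the iterates of a phase $w_0,w_1,\dots$, and put $\Lambda:=\lceil\log_2(8T+2)\rceil$. The server knows $g(w_0)$. At $w_i$, let $2^a$ be the largest power of two dividing $i$. Both $w_i$ and $w_{i-2^a}$ passed the norm test, so
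$$\|g(w_i)-g(w_{i-2^a})\|\le\min\{2^a\epsilon,\ 8R\}.$$
The server recovers this difference to entrywise error $\epsilon/(8\Lambda)$ and adds it to its estimate at $w_{i-2^a}$. Each estimate involves at most $\Lambda$ differences, so its error is at most $\epsilon/8$.

Over all phases, level $a$ is used at most $8T/2^a$ times. It therefore costs each worker
$$\tilde O\big(T\min\{2^a,\ p^{2/3}2^{-a}\}\big)\le\tilde O(p^{1/3}T)$$
numbers, and there are at most $\Lambda$ levels.

Take $\delta$ to be a small constant multiple of $1/(T+1)$. Then all sketches succeed with probability at least $0.9$. In that event every step has length $O((1+\sqrt T)\epsilon/L)$, since $\|\nabla f\|^2\le2L\Delta$ along the run. All transmitted numbers therefore have $\tilde O(1)$ bits. Aborting when the budget is exceeded gives the stated worst-case cost. ■
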